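# The risk after one gradient step on a periodic target is a product of neuron angles

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the risk exponent of a shallow sine network that learns a periodic function of $\langle u,x\rangle$ by one gradient step on its first layer, followed by ridge regression on its second. Hwang, Kim and Yang [11] analysed this algorithm by finding one neuron close to $u$. We ask what the other neurons contribute. Let $\vartheta_{(i)}$ be the angle between the line $\mathbb Ru$ and the $i$-th best aligned neuron. Suppose that the width is $d^\mu$ with $\mu>1$ not an integer, and that there are $d^\kappa$ noiseless samples with $\kappa>\mu+1$. We prove that the risk of the trained network is
$$d^{o(1)}\big(\vartheta_{(1)}\,\vartheta_{(d)}\,\vartheta_{(d^2)}\cdots\vartheta_{(d^{\lfloor\mu\rfloor})}\big)^2,$$
and we compute every factor. The exponent grows quadratically in $\mu$, whereas that of the best neuron grows at most linearly. The formula holds for every fixed learning rate, even one so small that no neuron comes near $u$. The lower bound survives arbitrary changes to the norms, biases and activations of the trained neurons.

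## 1. Introduction

A single gradient step has become a standard model for studying how neural networks learn features. Damian et al. [5] and Ba et al. [2] showed that one large step can turn the first-layer weights towards the directions on which the target depends. Later work described the resulting predictor precisely when the width, sample size and dimension are proportional [4, 6, 7, 15].

We start from the work of Hwang, Kim and Yang [11], who studied targets $h^*(\sin\langle u,x\rangle)$ and a sine network without biases. For $h^*$ equal to the identity, they proved that risk $R$ is reached with width $\tilde O(R^{-4})$ and $\tilde O(dR^{-8})$ samples. Their proof observes that a neuron initialised almost orthogonally to $u$ is sent almost exactly onto the line $\mathbb Ru$. A wide network therefore contains one neuron with nearly the direction and the magnitude of $u$. Their experiments track the distance from $u$ to the nearest neuron, and their Appendix D suggests that such a neuron is also necessary for small risk.

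Our question is whether the network is only as good as its best neuron. If it is not, which neurons determine the risk?

We show that the risk is determined by the neurons of rank $1,d,d^2,\ldots$ in order of alignment. The best $d$ neurons cancel the first-order error of the best one, the best $d^2$ cancel the second-order error that remains, and so on. We prove that no other use of the neurons does better, and that the training algorithm attains this rate. As soon as the width and the ratio $N/d$ are suitably larger than $d$, the risk is polynomially smaller than $d/N$, the squared error with which $N$ samples let the gradient locate the direction of $u$.

## 2. Setup

We use the model and the algorithm of [11]. The inputs $x_1,\dots,x_N$ are i.i.d. $\mathcal N(0,I_d)$, and $y_\nu=f^*(x_\nu)$. The target is $f^*(x)=h^*(\sin\langle u,x\rangle)$, where the odd polynomial $h^*$ and the norm $\|u\|>0$ do not depend on $d$.

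For a vector $w$, write $\bar w=w/\|w\|$, $w_\parallel=\langle w,\bar u\rangle$ and $w_\perp=w-w_\parallel\bar u$. Then $f^*(x)=\varphi(x_\parallel)$ for a finite sum $\varphi(z)=\sum_\xi c_\xi\sin(\xi z)$. We assume
$$\beta:=\mathbb E_{z\sim\mathcal N(0,1)}[z\varphi(z)]\neq0,$$
which always holds when $h^*$ is the identity. Changing the signs of $u$ and $h^*$ if needed, we take $\beta>0$.

The network is $f(x;A,W)=\sum_{i=1}^m a_i\sin\langle w_i,x\rangle$, with $m=2n$. For $i\le n$, we independently draw $\bar w_i^{(0)}$ uniformly from the sphere, $\|w_i^{(0)}\|^2$ from the exponential law of rate $1/2$, and $a_i^{(0)}$ uniformly from $\{\pm1\}$. We write $\mathcal P$ for the law of $w_i^{(0)}$. We set $w^{(0)}_{i+n}=w_i^{(0)}$ and $a^{(0)}_{i+n}=-a_i^{(0)}$, so the initial network is zero.

Let $\|q\|_N^2=\frac1N\sum_\nu q(x_\nu)^2$. The risk is $\mathcal R(f)=\frac12\|f-f^*\|_{L^2}^2$, where $L^2$ refers to the Gaussian measure.

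> **Algorithm 1** (layerwise training [11]).
> 1. Take one gradient step of size $\eta_1$ in $W$ on $\frac12\|f-f^*\|_N^2+\frac1{2\eta_1}\|W\|^2$, obtaining $W^{(1)}$.
> 2. On the same data, take $T$ gradient steps of size $\eta_2$ in $A$ on $J(A)=\frac12\|f(\cdot\,;A,W^{(1)})-f^*\|_N^2+\frac{\lambda_2}2\|A\|^2$, obtaining $A^{(T)}$.

The first step produces the weights $\pm w_1,\dots,\pm w_n$, where
$$w_i=\eta_1\hat g(w_i^{(0)}),\qquad \hat g(w)=\frac1N\sum_\nu y_\nu\cos\langle w,x_\nu\rangle\,x_\nu .$$
The signs can be absorbed into $A$. We write $\vartheta_{(1)}\le\dots\le\vartheta_{(n)}$ for the ordered angles between the lines $\mathbb Rw_i$ and $\mathbb Ru$.

## 3. Theoretical Result

**Theorem 1** *Fix $\eta_1>0$, a non-integer $\mu>0$, and $\kappa>2$. Let $m\asymp d^\mu$, $N\asymp d^\kappa$ and $k=\lfloor\mu\rfloor$, and define*
$$\gamma_j=\sqrt{\frac dN}+\frac{d^{\,j-1/2}}m,\qquad E=\sum_{j=0}^k\min\{\kappa-1,\ 2\mu+1-2j\},$$
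*so that $\prod_{j=0}^k\gamma_j^2\asymp d^{-E}$. The following hold with probability tending to one as $d\to\infty$.*

*(a) $\vartheta_{(d^j)}=d^{o(1)}\gamma_j$ for $0\le j\le k$.*

*(b) Every function $f(x)=\sum_i\phi_i(\langle w_i,x\rangle)$ with square-integrable summands has $\mathcal R(f)\ge d^{-E-o(1)}$.*

*(c) Some $A$ satisfies $\mathcal R(f(\cdot\,;A,W^{(1)}))\le d^{-E+o(1)}$.*

*(d) Suppose also that $\kappa>\mu+1$. Take $\lambda_2=d^{-\Lambda}$ for any fixed $\Lambda\ge E+k+2$, and $\eta_2=1/(m+1)$. Then, for all $T\ge md/\lambda_2$,*
$$\mathcal R\big(f(\cdot\,;A^{(T)},W^{(1)})\big)=d^{-E+o(1)}=d^{o(1)}\prod_{j=0}^k\vartheta_{(d^j)}^2 .$$

The extra condition in (d) says that the samples outnumber the parameters. The proof is in Appendix A. The table gives some instances, up to factors $d^{o(1)}$.

| $m$ | $N$ | $d/N$ | $\vartheta_{(1)}^2$ | risk of Algorithm 1 |
|---|---|---|---|---|
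| $d^{1.5}$ | $d^3$ | $d^{-2}$ | $d^{-2}$ | $d^{-4}$ |
| $d^{2.5}$ | $d^4$ | $d^{-3}$ | $d^{-3}$ | $d^{-8}$ |
| $d^{2.5}$ | $d^7$ | $d^{-6}$ | $d^{-6}$ | $d^{-12}$ |
| $d^{4.5}$ | $d^{11}$ | $d^{-10}$ | $d^{-10}$ | $d^{-30}$ |

**A square-root law for the width.** When $\kappa\ge2\mu+2$, more data no longer improve the exponent, and
$$E=(\mu+1)^2-(\mu-\lfloor\mu\rfloor)^2 .$$
Thus, to reach risk $R=d^{-\alpha}$ for a fixed $\alpha$, it is necessary that $\mu\ge\sqrt\alpha-1$. Any non-integer $\mu>\sqrt{\alpha+1}-1$ suffices, with $N=(md)^2$. For large fixed $\alpha$, the required number of parameters therefore obeys
$$\log(md)\sim\sqrt{\log d\cdot\log(1/R)}.$$
The guarantee of [11] uses width $d^{4\alpha}$ and $d^{1+8\alpha}$ samples for the same risk.

**The magnitude of $u$ need not be learnt.** The analysis in [11] requires $\eta_1\ge\exp(\|u\|^2/2)$, so that some neuron can reach $u$. By Lemma 2 below, all the weights have norm $O(\eta_1)$. For a small enough constant $\eta_1$, none is within $\|u\|/2$ of $\pm u$, yet the exponent is unchanged. Conversely, (b) shows that choosing every magnitude optimally would not improve it.

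## 4. Related Works and Future Works

For certain matched activations and targets, Ba et al. [2] obtained a risk of order $d/N$ after one large step. They work in the proportional regime and allow label noise. This is the fastest explicit rate that we know of for one-step training, and it corresponds to the factor $j=0$ in our product. The exact asymptotics of [4, 7, 15] determine the risk up to an additive $o(1)$, so they do not resolve the exponents studied here. Moniri and Hassani [16] study a second step, also at linear width.

The correspondence between $d^j$ neurons and polynomials of degree $j$ comes from the theory of random features [9]. Dandi et al. [6] showed that, after one step at proportional width, the second layer can also fit linear functions of the directions that were not learnt. They conjectured a version of their result for higher degrees. Our cancellation uses this mechanism. The new ingredient is that the neurons lie at many different distances from $\mathbb Ru$, and each degree is handled at a different distance. In fixed dimension, related polynomial structure appears for kernels with clustered nodes [3, 8].

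We borrow several techniques. Polynomials that vanish on a set of directions are the classical obstruction to approximation by ridge functions [12]. Combining neurons with nearby weights to produce polynomials goes back at least to Mhaskar [14]. We use Mendelson's small-ball method [13], a splitting into a low-dimensional part and a tail as in the theory of random information [10], and an iterated Poincaré inequality in the spirit of [1].

Our result relies on noiseless labels, as in [11]. The lower bound concerns the directions produced by Algorithm 1; other methods can recover a noiseless periodic neuron from about $d$ samples [17]. We have not determined the factors $d^{o(1)}$, the transitions at integer $\mu$, or the range $\kappa\le2$. It would also be interesting to know whether (d) extends to $\kappa\le\mu+1$.

## Appendix A. Proof of Theorem 1

We begin with the idea, which is not itself part of the proof. Expand each neuron in powers of $w_\perp$. The best neuron leaves a linear error of size $\gamma_0$. About $d$ neurons at distance $\gamma_1$ cancel it, with coefficients of norm $\gamma_0/\gamma_1$, and leave a quadratic error of size $\gamma_0\gamma_1$. About $d^2$ neurons at distance $\gamma_2$ then cancel that, and so on. We prove both bounds in the dual form of this picture, by finding how large a polynomial can be on $\mathbb Ru$ if it vanishes at all the neurons.

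**Conventions.** The constants $c,C>0$ may change from line to line. They depend on the fixed parameters but not on $d$, which is always large. Tensor norms are Frobenius norms. We set $\delta=\sqrt{d/N}$ and fix an arbitrarily small $\varepsilon$ with
$$0<3\varepsilon<\min\{\kappa/2-1,\ \mu-k,\ k+1-\mu\}.$$
It suffices to prove each assertion with $d^{O(\varepsilon)}$ in place of $d^{o(1)}$, where the implied constant depends only on $k$.

A quantity is *negligible* if it is $O(d^{-D})$ for every $D$. An event holds *w.h.p.* if its probability tends to one, and *w.o.p.* if its complement has negligible probability. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le d^{a}Y$ w.o.p. for every $a>0$. We also set
$$L=\big\lceil\log d/\sqrt{\log\log d}\,\big\rceil,$$
so that $C^L=d^{o(1)}$ while $L^{-cL}$ is negligible.

Besides elementary concentration inequalities, we use the following standard facts.

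- **(F1)** If $P$ is a polynomial of degree at most $K$ and $G$ is a standard Gaussian vector, then $\mathbb P(|P(G)|\ge\frac12\|P\|_{L^2})\ge\frac9{16}9^{-K}$. This follows from hypercontractivity and the Paley–Zygmund inequality.
- **(F2)** The Hermite tensors are defined by $\exp(\langle v,x\rangle-\langle v,v\rangle/2)=\sum_p\langle \mathrm{He}_p(x),v^{\otimes p}\rangle/p!$. For a symmetric tensor $S$, we have $\|\langle S,\mathrm{He}_p\rangle\|_{L^2}^2=p!\|S\|^2$ and
$$\mathbb E[\phi(\langle\bar w,x\rangle)\langle S,\mathrm{He}_p(x)\rangle]=\mathbb E[\phi(z)\mathrm{He}_p(z)]\,\langle S,\bar w^{\otimes p}\rangle .$$
- **(F3)** (Matrix Chernoff [18].) If $Y_\nu$ are independent positive semidefinite $M\times M$ matrices with operator norms at most $B$, then $\|\sum Y_\nu\|_{\rm op}\le C(\|\sum\mathbb EY_\nu\|_{\rm op}+B\log M)$ with probability at least $1-1/M$.

### A.1. The weights after one step

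Let $H(s)=\sum_\xi c_\xi e^{-\xi^2/2}\sinh(\xi s)$. This function is odd and entire, and $H'(0)=\beta$. We have $\mathbb E[f^*(x)\sin\langle w,x\rangle]=e^{-\|w\|^2/2}H(w_\parallel)$. Differentiating gives the population gradient, as in [11]:
$$g(w):=\mathbb E\hat g(w)=e^{-\|w\|^2/2}\big(H'(w_\parallel)\bar u-H(w_\parallel)w\big).\tag{1}$$

**Lemma 2 (Concentration of the gradient and its derivative)** *W.h.p., $\sup_w\|\hat g(w)\|\le2\|\varphi\|_\infty$, and on the ball $\|w\|\le3$ both the supremum norm and the Lipschitz constant of $\hat g-g$ are at most $C\delta\sqrt{\log d}$.*

**Proof** W.h.p., the data matrix has operator norm at most $2\sqrt N$. This gives the first claim.

For fixed $w$ and unit vectors $a,a'$, both $\langle a,\hat g(w)\rangle$ and $\langle a,\nabla\hat g(w)a'\rangle$ are averages of i.i.d. variables with bounded subexponential norm. By Bernstein's inequality, a deviation of $C\delta\sqrt{\log d}$ has probability at most $2\exp(-cC^2d\log d)$. Take a union bound over $1/4$-nets for $a,a'$ and an $N^{-2}$-net for $w$. The bounds extend to all $w$, because the first two derivatives of $\hat g-g$ are $O(d^{3/2})$ when every $\|x_\nu\|^2\le2d$. ■

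All neurons share part of the sampling error. We separate that part by defining
$$b=\frac{\hat g(0)_\perp}{\hat g(0)_\parallel},\qquad \zeta(w)=\frac{\hat g(w)_\perp}{\hat g(w)_\parallel}-b .$$
The denominators are nonzero almost surely. Thus $w_i$ is parallel to $\bar u+b+\zeta_i$, where $\zeta_i=\zeta(w_i^{(0)})$. Given the data, the $\zeta_i$ are i.i.d.

**Lemma 3 (Errors of different neurons are nearly orthogonal)** *Let $w,w'\sim\mathcal P$ be independent of each other and of the data, and put $\zeta=\zeta(w)$, $\zeta'=\zeta(w')$. Then $\|b\|\asymp\delta$ w.o.p., and*
$$\langle\bar\zeta,\bar\zeta'\rangle\prec d^{-1/2},\qquad\langle\bar\zeta,\bar b\rangle\prec d^{-1/2}.$$
*Moreover, $\mathbb E\min\{1,\rho/\|\zeta\|\}\le d^{o(1)}\rho\sqrt d$ whenever $\rho\ge d^{-C}$.*

**Proof** Put $r=\|w\|$ and $s=w_\parallel$, so that $r\prec1$ and $s\prec rd^{-1/2}$. As a function of $x$, $\cos\langle w,x\rangle$ has mean $e^{-r^2/2}$ and standard deviation $\sigma=(1-e^{-r^2})/\sqrt2\asymp\min\{r^2,1\}$. Define
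$$c_w(x)=\frac{\cos\langle w,x\rangle-e^{-r^2/2}}\sigma,\qquad c_0(x)=1,$$
and define $c_{w'}$ in the same way. Then $|c_w(x)|\le C(1+\langle\bar w,x\rangle^2)$. For $a\in\{0,w,w'\}$, let
$$\Xi_a=N^{-1/2}\sum_\nu\big(y_\nu c_a(x_\nu)x_\nu-\mathbb E_x[f^*(x)c_a(x)x]\big).$$

Let $\mathcal U=\mathrm{span}(u,w,w')$. By Rosenthal's moment inequality, the projection of $\Xi_a$ on $\mathcal U$ has norm $\prec1$. Condition on $w,w'$ and on the projections of the inputs on $\mathcal U$. The remaining $d-3$ coordinates of $(\Xi_0,\Xi_w,\Xi_{w'})$ are then i.i.d. centred Gaussian triples with covariance
$$\frac1N\sum_\nu y_\nu^2c_a(x_\nu)c_{a'}(x_\nu)=\mathbb E_x[(f^*)^2c_ac_{a'}]+O_\prec(N^{-1/2}).$$

If $u,w,w'$ were orthogonal, the expectation would equal $\|f^*\|_{L^2}^2\mathbf 1_{a=a'}$. The Gram matrix of $\bar u,\bar w,\bar w'$ is $I_3+O_\prec(d^{-1/2})$. So the density of the corresponding three Gaussian coordinates, relative to independent ones, differs from $1$ by $O_\prec(d^{-1/2})$ in $L^2$. By Cauchy–Schwarz, the expectation changes by $O_\prec(d^{-1/2})$. Hence
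$$\langle\Xi_a,\Xi_{a'}\rangle=d\,\|f^*\|_{L^2}^2\mathbf 1_{a=a'}+O_\prec(\sqrt d).\tag{2}$$
Since $\hat g(0)=\beta\bar u+N^{-1/2}\Xi_0$, we get $\|b\|\asymp\delta$.

Next, put
$$U=\hat g(w)-e^{-r^2/2}\hat g(0)=g(w)-e^{-r^2/2}\beta\bar u+\sigma N^{-1/2}\Xi_w .$$
By (1), $U_\parallel\prec e^{-r^2/2}s^2+\sigma N^{-1/2}\prec\sigma/d$. Therefore
$$\hat g(w)_\parallel\,\zeta=U_\perp-U_\parallel b=-e^{-r^2/2}H(s)w_\perp+\sigma N^{-1/2}\tilde\Xi_w,\qquad\|\tilde\Xi_w-\Xi_w\|\prec1.\tag{3}$$
By (2) and the bound on the projections on $\mathcal U$, the five vectors $w_\perp,w'_\perp,\tilde\Xi_w,\tilde\Xi_{w'},b$ have pairwise cosines $\prec d^{-1/2}$. Together with (3) and its analogue for $w'$, this proves both inner product bounds.

It also shows that the vector in (3) has norm at least $c(e^{-r^2/2}r|s|+\sigma\delta)$ w.o.p. On the other hand, $\hat g(w)_\parallel\prec e^{-r^2/2}+\sigma N^{-1/2}$. Dividing gives $\min\{r|s|,\sqrt d\}\prec\|\zeta\|$, and so $r|s|\prec\|\zeta\|$.

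Finally, $r|s|=r^2|\bar w_\parallel|$, and the independent variables $r^2$ and $\sqrt d\,\bar w_\parallel$ have bounded densities. Thus $\mathbb E(r|s|)^{-a}\le C_ad^{a/2}$ for each $0<a<1$. Use $\min\{1,t\}\le t^a$ and let $a\uparrow1$. ■

We now describe the neurons that land at a prescribed distance from $\mathbb Ru$. For $0\le j\le k$, put
$$\rho_j=d^\varepsilon\gamma_j\le d^{-1/2-\varepsilon}.$$
Let $I=[\eta_1\beta e^{-2},\eta_1\beta e^{-1/2}]$, and define the shell
$$S_j=\{t\bar u+v:\ t\in I,\ v\perp u,\ \rho_j/2\le\|v\|\le3\rho_j\}.$$

**Lemma 4 (Neurons in a shell)** *For each $j\le k$, there are an index set $\mathcal I_j$ determined by the initialisation and a map $\Delta:\mathbb R^d\to\mathbb R^d$ determined by the data such that, w.h.p.:*

1. *$|\mathcal I_j|\ge cd^{j+\varepsilon}$, $\sup\|\Delta\|\le\rho_j$, and $\mathrm{Lip}(\Delta)=o(1)$.*
2. *For $i\in\mathcal I_j$, we have $w_i=z_i+\Delta(z_i)$ with $z_i=t_i\bar u+v_i\in S_j$.*
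3. *Given the data and $\mathcal I_j$, these $z_i$ are i.i.d. The direction $\bar v_i$ is uniform in $u^\perp$ and independent of $(t_i,\|v_i\|)$, and this pair has density $\asymp1/\rho_j$ on $I\times[\rho_j/2,3\rho_j]$.*

**Proof** Write $\rho=\rho_j$ and $r(t)=\sqrt{2\log(\eta_1\beta/t)}\in[1,2]$. We define an approximate inverse of $\eta_1g$ on $S_j$ by
$$\Psi(t\bar u+v)=s\bar u+r(t)\bar v,\qquad s=-\frac{\|v\|}{t\,r(t)}.$$
This map is injective and $C/\rho$-Lipschitz, with values in the ball of radius $3$. The function $s$ is $C$-Lipschitz and $O(\rho)$. By (1),
$$\eta_1g(\Psi(t\bar u+v))=\frac{e^{-s^2/2}(H'(s)-sH(s))}\beta\,t\bar u+\frac{e^{-s^2/2}H(s)}{\beta s}\,v .$$
Both fractions are even analytic functions of $s$ that equal $1$ at zero. So $\eta_1g\circ\Psi-\mathrm{id}$ is $O(\rho^2)$ and has Lipschitz constant $O(\rho)$.

By Lemma 2, the map $\Delta=\eta_1\hat g\circ\Psi-\mathrm{id}$ on $S_j$ satisfies
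$$\|\Delta\|\le C(\rho^2+\delta\sqrt{\log d})=o(\rho),\qquad \mathrm{Lip}(\Delta)\le C(\rho+\delta\sqrt{\log d}/\rho)=o(1).$$
Extend it to $\mathbb R^d$ by Kirszbraun's theorem, and project its values onto the ball of radius $\rho$.

Let $\mathcal I_j=\{i\le n:w_i^{(0)}\in\Psi(S_j)\}$ and $z_i=\Psi^{-1}(w_i^{(0)})$. Under $\mathcal P$, the direction of $w_\perp$ is uniform and independent of $(w_\parallel,\|w_\perp\|)$. This pair has density
$$\frac{|S^{d-2}|}{|S^{d-1}|}\,e^{-\|w\|^2/2}\Big(\frac{\|w_\perp\|}{\|w\|}\Big)^{d-2},$$
which is $\asymp\sqrt d$ on $\Psi(S_j)$. The map $(t,\|v\|)\mapsto(s,r(t))$ has Jacobian of absolute value $\asymp1$. This proves the third claim. It also shows that the binomial variable $|\mathcal I_j|$ has mean $\asymp m\rho\sqrt d\ge d^{j+\varepsilon}$, which completes the first. ■

**Proof of Theorem 1(a)** By Lemma 4, more than $d^j$ neurons have angle at most $Cd^\varepsilon\gamma_j$.

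Conversely, the angle of $w_i$ has tangent $\|b+\zeta_i\|$. By Lemma 3, this is at least $\frac12(\|b\|+\|\zeta_i\|)$ for all $i$ w.o.p. The expected number of $i$ with $\|\zeta_i\|\le d^{j-1/2-\varepsilon}/m$ is at most $d^{j-\varepsilon+o(1)}$. So w.h.p. there are fewer than $d^j$ of them, and $\tan\vartheta_{(d^j)}\ge cd^{-\varepsilon}\gamma_j$. ■

### A.2. The lower bound

In the coordinate $\zeta$, the target direction is the point $-b$. We construct a polynomial that separates this point from all the neurons.

**Lemma 5 (Separating polynomial)** *W.h.p., there is a polynomial $Q(\zeta)=\sum_{p=0}^{k+1}\langle Q_p,\zeta^{\otimes p}\rangle$ such that every $\|Q_p\|\le1$, $Q(\zeta_i)=0$ for all $i\le n$, and*
$$Q(-b)\ge c\,d^{-(k+1)\varepsilon}\prod_{j=0}^k\gamma_j .$$

**Proof** Put $\varrho_j=d^{j-1/2-\varepsilon}/m$ and $\pi_p=\prod_{j<p}\varrho_j$. In the space $\bigoplus_{p=0}^{k+1}(u^\perp)^{\otimes p}$, define
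$$\Phi(\zeta)=(\zeta^{\otimes p}/\pi_p)_{p=0}^{k+1},\qquad\psi(\zeta)=\Phi(\zeta)/\|\Phi(\zeta)\|.$$
Write $\psi_i=\psi(\zeta_i)$ and $\psi_*=\psi(-b)$, and let $P_p$ project on the $p$-th summand. We show that $\psi_*$ is almost orthogonal to the span of the $\psi_i$.

*Step 1: moment bounds.* For $p\le k$, comparing the components $p$ and $p+1$ gives $\|P_p\psi_1\|\le\min\{1,\varrho_p/\|\zeta_1\|\}$. By Lemma 3,
$$n\,\mathbb E\|P_p\psi_1\|^2\le d^{p-\varepsilon+o(1)}.$$
This also holds for $p=k+1$, because $n\le d^{k+1-\varepsilon}$. Lemma 3 further gives $\langle\psi_*,\psi_1\rangle\prec\sum_pd^{-p/2}\|P_p\psi_1\|$. Hence the matrices
$$M=n\,\mathbb E[\psi_1\psi_1^\top\mid\text{data}],\qquad Z=\psi_*\psi_*^\top+\sum_pd^{-p}P_p$$
satisfy $\mathbb E\,\mathrm{tr}(ZM)\le d^{-\varepsilon+o(1)}$.

Fix an integer $q>8(\mu+1)/\varepsilon$. By Lemma 3 and Markov's inequality, the data satisfy w.h.p.
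$$\mathrm{tr}(ZM)\le d^{-\varepsilon/2},\qquad\mathbb E[\langle\bar\zeta,\bar\zeta'\rangle^{2pq}\mid\text{data}]\le d^{1-pq}\quad(0\le p\le k+1).\tag{4}$$
We condition on such data for the rest of the proof.

*Step 2: a Gram–Schmidt process.* Let $\Pi_0$ project on the eigenspaces of $M$ with eigenvalues greater than $1$. Then $\Pi_0\preceq M$, and $M'=M(I-\Pi_0)$ satisfies both $M'\preceq M$ and $M'\preceq I$.

For $i=1,\dots,n$, let $h_i=(I-\Pi_{i-1})\psi_i$. If $\|h_i\|^2\ge1/2$, set $\Pi_i=\Pi_{i-1}+\bar h_i\bar h_i^\top$. Otherwise *reject* $i$ and set $\Pi_i=\Pi_{i-1}$. Writing $\Pi=\Pi_{i-1}$ and using $(I-\Pi)\Pi_0=0$, we get
$$\mathbb E[\Pi_i-\Pi\mid\psi_1,\dots,\psi_{i-1}]\preceq\frac2n(I-\Pi)M'(I-\Pi)\preceq\frac4n(M'+\Pi M'\Pi)\preceq\frac4n(M+\Pi).$$
Iterating gives $\mathbb E\Pi_n\preceq(1+4/n)^n(\Pi_0+M)\preceq2e^4M$. By (4) and Markov's inequality, w.h.p.
$$\mathrm{tr}(Z\Pi_i)\le\mathrm{tr}(Z\Pi_n)\le d^{-\varepsilon/4}\quad\text{for all }i.\tag{5}$$

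*Step 3: nothing is rejected.* Condition on the first $i-1$ neurons, and suppose that $\Pi=\Pi_{i-1}$ satisfies $\mathrm{tr}(Z\Pi)\le d^{-\varepsilon/4}$. Then $B=P_p\Pi P_p$ has squared Frobenius norm at most $\mathrm{tr}B\le d^{p-\varepsilon/4}$. By Cauchy–Schwarz and (4),
$$\mathbb E\|\Pi\bar\zeta_i^{\otimes p}\|^{2q}=\langle B^{\otimes q},\mathbb E\bar\zeta^{\otimes2pq}\rangle\le\|B\|^q\big(\mathbb E\langle\bar\zeta,\bar\zeta'\rangle^{2pq}\big)^{1/2}\le d^{1/2-q\varepsilon/8}=o(1/n).$$
Rejection requires $\|\Pi\psi_i\|^2>1/2$, and $\|\Pi\psi_i\|\le\sum_p\|\Pi\bar\zeta_i^{\otimes p}\|$. So its conditional probability is $o(1/n)$. A union bound and (5) show that w.h.p. no index is rejected. The range of $\Pi_n$ then contains every $\psi_i$, while $\|\Pi_n\psi_*\|^2\le d^{-\varepsilon/4}$.

*Step 4: the polynomial.* Let $Q(\zeta)=\pi_{k+1}\langle(I-\Pi_n)\psi_*,\Phi(\zeta)\rangle$. It vanishes at every $\zeta_i$, and $\|Q_p\|\le\pi_{k+1}/\pi_p\le1$. Since the $\varrho_j$ increase,
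$$Q(-b)\ge\frac12\max_p\frac{\pi_{k+1}\|b\|^p}{\pi_p}=\frac12\prod_{j=0}^k\max\{\|b\|,\varrho_j\}.$$
Each factor is at least $cd^{-\varepsilon}\gamma_j$. ■

**Proof of Theorem 1(b)** The function $\varphi$ is not a polynomial, so we can fix $D\ge k+1$ with $\mathbb E[\varphi(z)\mathrm{He}_D(z)]\ne0$. Define a symmetric tensor $S$ by
$$\langle S,w^{\otimes D}\rangle=\sum_pw_\parallel^{D-p}\big\langle Q_p,(w_\perp-w_\parallel b)^{\otimes p}\big\rangle .$$
Since $\|b\|\le1$, we have $\|S\|\le C$. This form vanishes at every $w_i$ and equals $Q(-b)$ at $\bar u$.

By (F2), the function $\langle S,\mathrm{He}_D\rangle$ has bounded $L^2$ norm and is orthogonal to every $\phi_i(\langle w_i,\cdot\rangle)$. Its inner product with $f^*$ is $\mathbb E[\varphi\,\mathrm{He}_D]\,Q(-b)$. Cauchy–Schwarz gives $\|f-f^*\|_{L^2}\ge cQ(-b)$, and Lemma 5 completes the proof. ■

### A.3. Constructing the second layer

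We now show that a polynomial which is small at the neurons must be small on $\mathbb Ru$. The displacement $\Delta$ can be much larger than the spread of a shell along a single coordinate, so a bound on its size is not enough. The next lemma uses its Lipschitz constant instead.

**Lemma 6 (Small-ball bound for a perturbed Gaussian)** *For each $K$ there is $c_K>0$, independent of $d$, with the following property. Let $G\sim\mathcal N(0,I_d)$ and $X=G+V(G)$, where $\mathrm{Lip}(V)\le c_K$. Then every polynomial $P$ of degree at most $K$ satisfies*
$$\mathbb P\big(|P(X)|\ge c_K\|\mathbb E\nabla^jP(X)\|\big)\ge c_K\qquad(0\le j\le K).$$

**Proof** Let $T_l=\mathbb E\nabla^lP(X)$ and $\tilde P=\sum_{l\le K}\langle T_l,\mathrm{He}_l\rangle/l!$. Then $\mathbb E\nabla^l\tilde P(G)=T_l$ and $\|\tilde P\|^2_{L^2}=\sum_l\|T_l\|^2/l!$.

Let $e_l$ be the $L^2$ norm of $(\nabla^lP)(X)-\nabla^l\tilde P(G)$. This difference has mean zero, and $e_K=0$. The Gaussian Poincaré inequality, applied to each coordinate, and the chain rule give
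$$e_l\le(1+\mathrm{Lip}(V))\,e_{l+1}+\mathrm{Lip}(V)\,\|\nabla^{l+1}\tilde P\|_{L^2}.$$
Since $\|\nabla^l\tilde P\|_{L^2}\le K^{l/2}\|\tilde P\|_{L^2}$, we obtain $e_0\le C_K\mathrm{Lip}(V)\|\tilde P\|_{L^2}$. If $\mathrm{Lip}(V)$ is small enough, (F1) and Chebyshev's inequality show that $|P(X)|\ge\frac14\|\tilde P\|_{L^2}$ with probability at least $\frac129^{-K}$. ■

Fix an integer $K>k$. Let $\mathcal V$ be the space of polynomials
$$F(t\bar u+v)=\sum_{p=0}^K\langle F_p(t),v^{\otimes p}\rangle,\qquad F_p(t)=\sum_{l=0}^Lt^lF_{l,p},$$
where $v\perp u$ and the $F_{l,p}$ are symmetric tensors on $u^\perp$. Put $\|F_p\|^2=\sum_l\|F_{l,p}\|^2$ and $\|F\|^2=\sum_p\|F_p\|^2$.

**Lemma 7 (Shell $j$ controls degree $j$)** *Fix $D>0$ and $j\le k$. W.h.p., every $F\in\mathcal V$ satisfies*
$$\rho_j^j\|F_j\|\le d^{j/2+\varepsilon}\max_{i\in\mathcal I_j}|F(w_i)|+d^\varepsilon\max_{p>j}\rho_j^p\|F_p\|+d^{-D}\|F\|.$$

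**Proof** Condition on data and on a set $\mathcal I_j$ for which Lemma 4 holds. Write $\rho=\rho_j$, $n_j=|\mathcal I_j|$ and $\theta=d^{-j/2-\varepsilon}$. A counterexample can be rescaled to lie in
$$\mathcal F=\{F\in\mathcal V:\ \rho^j\|F_j\|=1,\ \ \rho^p\|F_p\|\le d^{-\varepsilon}\text{ for }p>j,\ \ \|F\|\le d^D\}$$
and to satisfy $\max_{i\in\mathcal I_j}|F(w_i)|<\theta$. We show that w.h.p. no such $F$ exists.

*Step 1: one polynomial.* We claim that, for each $F\in\mathcal F$ and $i\in\mathcal I_j$,
$$\mathbb P(|F(w_i)|\ge2\theta)\ge c_0,\tag{6}$$
where $c_0>0$ depends on neither $F$ nor $d$.

Let $I'$ be the middle half of $I$. Independently draw $t_0$ uniformly from $I'$, $\tau$ uniformly from $[\rho/\sqrt d,2\rho/\sqrt d]$, and $G\sim\mathcal N(0,I_d)$. Put $z=t_0\bar u+\tau G$. The event
$$\mathcal G=\{\tfrac12\sqrt d\le\|G_\perp\|\le\tfrac32\sqrt d,\ |G_\parallel|\le\sqrt d\}$$
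has probability $1-o(1)$ and implies $z\in S_j$. Given $G\in\mathcal G$, the pair $(z_\parallel,\|z_\perp\|)$ is a linear image of $(t_0,\tau)$ with Jacobian $\|G_\perp\|$, so its density is at most $C/\rho$. The direction of $z_\perp$ is uniform and independent of this pair and of $\mathcal G$. Hence the law of $z$, restricted to $\mathcal G$, is at most $C$ times the law of $z_i$. It therefore suffices to show that $|F(z+\Delta(z))|\ge2\theta$ with probability bounded below.

Any subset of $I'$ with at least half its measure contains $L+1$ points separated by $c/L$. Lagrange interpolation at such points bounds $\|F_j\|$ by $C^L$ times the largest value of $\|F_j(t)\|$ there. So, with probability at least $1/2$,
$$\rho^j\|F_j(t_0)\|\ge C^{-L}.$$
Fix such a $t_0$, and fix $\tau$. We have $z+\Delta(z)=t_0\bar u+\tau X$, where $X=G+\tau^{-1}\Delta(t_0\bar u+\tau G)$. The perturbation of $G$ has Lipschitz constant $o(1)$. Also, $\|\tau X\|$ is $O(\rho)$ on $\mathcal G$ and in every fixed $L^a$ norm.

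The Taylor coefficients of $F_p$ at $t_0$ have total norm at most $C^L\|F_p\|$. Replace each $F_p$ by its Taylor polynomial $\tilde F_p$ of a fixed degree $K'$ at $t_0$, and call the result $\tilde F$. On $\mathcal G$, this changes the value at $z+\Delta(z)$ by at most $C^Ld^D(C\rho)^{K'+1}$. We choose $K'$ so that this is at most $\theta$.

The polynomial $P(x)=\tilde F(t_0\bar u+\tau x)$ has degree at most $K+K'$. The block of $\nabla^jP(X)$ with all indices in $u^\perp$ equals
$$\tau^j\sum_{p\ge j}\frac{p!}{(p-j)!}\,\tilde F_p(t_0+\tau X_\parallel)\big[(\tau X_\perp)^{\otimes(p-j)}\big],$$
where the brackets denote contraction. Consequently,
$$\|\mathbb E\nabla^jP(X)\|\ge\tau^j\Big(\|F_j(t_0)\|-C^L\rho\|F_j\|-C^L\sum_{p>j}\rho^{p-j}\|F_p\|\Big)\ge d^{-j/2-o(1)}.$$
By Lemma 6, $|P(X)|\ge3\theta$ with probability bounded below. This proves (6).

*Step 2: all polynomials.* Let $\chi:\mathbb R\to[0,1]$ be $1/\theta$-Lipschitz, equal to $0$ on $[-\theta,\theta]$, and equal to $1$ outside $(-2\theta,2\theta)$. By (6), $\mathbb E\chi(F(w_i))\ge c_0$ on $\mathcal F$. Split $F=F_{\le j}+F_{>j}$ according to the degree in $v$.

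The possible values of $w_i=t\bar u+v$ have $|t|\le C$ and $\|v\|\le4\rho$. At such points, $F_{>j}$ is the inner product of the coefficient vector $(\rho^pF_{l,p})_{l,\,p>j}$, of norm at most $Cd^{-\varepsilon}$, with the vector $(t^l(v/\rho)^{\otimes p})_{l,\,p>j}$, of norm at most $C^L$. For fixed $F_{\le j}$, symmetrisation and the contraction inequality give
$$\mathbb E\sup_{F_{>j}}\Big(\mathbb E\chi(F(w_i))-\frac1{n_j}\sum_{i\in\mathcal I_j}\chi(F(w_i))\Big)\le\frac{C^Ld^{-\varepsilon}}{\theta\sqrt{n_j}}\le C^Ld^{-\varepsilon/2}=o(1).$$
By McDiarmid's inequality, the supremum exceeds $c_0/2$ with probability at most $e^{-cn_j}$.

The parts $F_{\le j}$ lie in a ball of radius $d^D$ in a space of dimension at most $CLd^j$. They admit a net that approximates them uniformly to within $\theta/d$ on the possible values of $w_i$. The logarithm of its size is at most $CLd^j\log d=o(n_j)$. By a union bound, w.h.p. the empirical mean of $\chi(F(w_i))$ is at least $c_0/2-2/d>0$ for all $F\in\mathcal F$. So some $|F(w_i)|$ exceeds $\theta$. ■

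Chaining these inequalities produces the product, and duality turns it into a choice of second layer.

**Lemma 8 (Approximation with the learnt features)** *W.h.p., there is $A^*$ with $\|A^*\|_1\le d^{k/2+1}$ such that $f=f(\cdot\,;A^*,W^{(1)})$ satisfies*
$$\|f-f^*\|_{L^2}\le d^{(2k+4)\varepsilon}\prod_{j=0}^k\gamma_j .$$
*If $\kappa>\mu+1$, the same bound holds for $\|f-f^*\|_N$.*

**Proof** Extend the increasing sequence $\rho_0,\dots,\rho_k$ by setting $\rho_j=d^{-1/2}$ for $j>k$, and put $\omega_p=\prod_{j<p}\rho_j$. Choose the fixed integer $K>k$ so that $d^{k/2-\varepsilon K}\le\omega_{k+1}$. Let $\mathcal I=\bigcup_{j\le k}\mathcal I_j$, and define
$$\mathsf S(F)=d^{k/2}\max_{i\in\mathcal I}|F(w_i)|+\max_{p>k}\omega_p\|F_p\|.$$

Multiply the inequality of Lemma 7 by $\omega_j/\rho_j^j\le1$. Since $\omega_j\rho_j^{p-j}\le\omega_p$ for $p>j$, we get
$$\omega_j\|F_j\|\le d^\varepsilon\Big(\mathsf S(F)+\max_{p>j}\omega_p\|F_p\|+d^{-D}\|F\|\Big)\qquad(j\le k).$$
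Downward induction on $j$ gives
$$\max_p\omega_p\|F_p\|\le Cd^{(k+1)\varepsilon}\big(\mathsf S(F)+d^{-D}\|F\|\big).$$
The left side is at least $c\,\omega_K\|F\|$, so the last term can be absorbed when $D$ is a large enough constant. In particular, $\|F_0\|\le Cd^{(k+1)\varepsilon}\mathsf S(F)$.

Put $\Gamma=d^{(k+2)\varepsilon}$. The linear functional $F\mapsto\sum_\xi c_\xi F(\xi\bar u)$ is bounded by $C^L\|F_0\|\le\Gamma\,\mathsf S(F)$. By the Hahn–Banach theorem, there are numbers $\alpha_i$ and symmetric tensors $B_{l,p}$ with $\|\alpha\|_1\le\Gamma d^{k/2}$ and $\|B_{l,p}\|\le\Gamma\omega_p$ such that
$$\sum_\xi c_\xi F(\xi\bar u)=\sum_{i\in\mathcal I}\alpha_iF(w_i)+\sum_{p=k+1}^K\sum_{l=0}^L\langle B_{l,p},F_{l,p}\rangle\qquad\text{for all }F\in\mathcal V.\tag{7}$$
Let $f(x)=\sum_{i\in\mathcal I}\alpha_ie^{\|(w_i)_\perp\|^2/2}\sin\langle w_i,x\rangle$. For small $\varepsilon$, its coefficients have $\ell_1$ norm at most $d^{k/2+1}$.

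To estimate $f-f^*$, we use the expansion given by (F2):
$$e^{\|v\|^2/2}\sin\langle t\bar u+v,x\rangle=\sum_{l,p\ge0}\frac{\mathrm{Im}(\mathrm i^{\,l+p})}{l!\,p!}\,t^lx_\parallel^l\,\langle\mathrm{He}_p(x_\perp),v^{\otimes p}\rangle .$$
Let $F^x\in\mathcal V$ be its truncation to $l\le L$ and $p\le K$. The set
$$\Omega=\{x:\ |x_\parallel|\le(\log d)^{2/3},\ \|x\|^2\le2d\}$$
has a complement of negligible probability.

Suppose that $x\in\Omega$, $|t|\le C$ and $\|v\|\le4d^{-1/2-\varepsilon}$. The truncation in $l$ costs at most $C|tx_\parallel|^{L+1}/(L+1)!$, which is negligible. The truncation in $p$ costs $O(d^{-\varepsilon K})$ by Cauchy's estimate, since $\lambda\mapsto\exp(\mathrm i\lambda\langle v,x\rangle+\lambda^2\|v\|^2/2)$ is bounded by $C$ on the complex disc $|\lambda|\le d^\varepsilon$.

Now apply (7) to $F^x$. Since $\sum_l|x_\parallel|^l/l!\le e^{(\log d)^{2/3}}=d^{o(1)}$ on $\Omega$, the triangle inequality gives
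$$\|(f-f^*)\mathbf 1_\Omega\|\le d^{o(1)}\max_{l,\ p>k}\|\langle B_{l,p},\mathrm{He}_p(x_\perp)\rangle\|+C\Gamma\omega_{k+1},\tag{8}$$
both in the norm $\|\cdot\|_{L^2}$ and in the norm $\|\cdot\|_N$.

In $L^2$, the maximum in (8) is at most $C\Gamma\omega_{k+1}$ by (F2). The complement of $\Omega$ contributes negligibly, because $|f-f^*|\le d^C$.

For the empirical norm, all training inputs lie in $\Omega$ w.h.p., and $\|\mathrm{He}_p(x_\perp)\|^2\le Cd^p$ there. By (F3), w.h.p. all symmetric tensors $B$ of order $p\in(k,K]$ satisfy
$$\|\langle B,\mathrm{He}_p(x_\perp)\rangle\|_N^2\le C\Big(1+\frac{d^p\log d}N\Big)\|B\|^2\le Cd^{p-k-1}\|B\|^2,$$
where the last step uses $\kappa>\mu+1>k+1$. This bound is uniform in $B$, so it applies to the data-dependent tensors $B_{l,p}$. Since $d^{p-k-1}\omega_p^2=\omega_{k+1}^2$, the maximum in (8) is again at most $C\Gamma\omega_{k+1}$.

Finally, $\Gamma\omega_{k+1}=d^{(2k+3)\varepsilon}\prod_{j\le k}\gamma_j$. ■

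Lemma 8 proves Theorem 1(c).

### A.4. Training the second layer

An additive generalisation bound would be far larger than the risk that we claim. We use a multiplicative one, which is uniform over both layers and so allows the data to be reused.

**Lemma 9 (Training error controls the risk)** *Suppose that $\kappa>\mu+1$, and fix $B,D>0$. W.h.p., every sine network $f$ of width $m$ with first-layer weights of norm at most $B$ and $\|A\|\le d^D$ satisfies*
$$\|f-f^*\|_{L^2}\le d^{o(1)}\|f-f^*\|_N+d^{-D}.$$

**Proof** Fix such a network, put $q=f-f^*$, and suppose that $\|q\|_{L^2}\ge d^{-D}/2$. The Hermite expansion of $\sin\langle w,x\rangle$ beyond degree $L$ has squared norm at most $\sum_{l>L}\|w\|^{2l}/l!$. So $q$ differs negligibly in $L^2$ from a polynomial of degree $L$. By (F1) and Chebyshev's inequality,
$$\mathbb P\big(|q(x)|\ge\tfrac14\|q\|_{L^2}\big)\ge\tfrac129^{-L}.$$
By Chernoff's bound, $\|q\|_N\ge\frac183^{-L}\|q\|_{L^2}$ except with probability $\exp(-cN9^{-L})$.

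Take a net of mesh $d^{-C}$ in the set of all parameters $(A,W)$. The logarithm of its size is $O(md\log d)=o(N9^{-L})$. So w.h.p. the last inequality holds at every net point with $\|q\|_{L^2}\ge d^{-D}/2$. When all $\|x_\nu\|^2\le2d$ and $C$ is large, moving to the nearest net point changes both norms of $q$ by at most $d^{-D-1}$. The claim follows because $3^L=d^{o(1)}$. ■

**Proof of Theorem 1(d)** By Lemma 8 and the choice of $\lambda_2$, we have $\min J\le J(A^*)\le d^{-E+O(\varepsilon)}$.

The function $J$ is $\lambda_2$-strongly convex and $(m+1)$-smooth, and $J(A^{(0)})\le Cm^2$. Hence, for $T\ge md/\lambda_2$,
$$J(A^{(T)})\le\min J+(1-\eta_2\lambda_2)^TCm^2\le d^{-E+O(\varepsilon)}.$$
This bounds the training error of the output, and it gives $\|A^{(T)}\|^2\le2/\lambda_2$. By Lemma 2, the first-layer weights have bounded norm. Lemma 9, with $D$ large, now shows that the risk is at most $d^{-E+O(\varepsilon)}$.

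Part (b) gives the matching lower bound, and part (a) identifies $d^{-E}$ with the product of the squared angles. Since $\varepsilon$ was arbitrarily small, the theorem follows. ■
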